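# A Sharp Concurvity Threshold for Hierarchical Bayesian Selection in High-Dimensional Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shang and Li proved that a spike-and-slab posterior selects the true ultrahigh-dimensional additive model when the truncation level and the slab scale lie in ranges that force undersmoothing. We determine how far this restriction can be lifted. We consider a fixed true model with $s$ components whose Fourier tail energy is asymptotic to a multiple of $m^{-a}$, $a>1$, a fixed cap on the model size, and a well-conditioned design with square-summable cross-correlations. Suppose the components share a truncation level with a wide flat prior. Under growth conditions on the dimension, the posterior is consistent whenever the concurvity between active and inactive predictors stays below $[1-\{s/(s+1)\}^a]^{1/2}$. For every larger value we construct a fixed regression function and a fixed sequence of predictors for which the posterior probability of the true model tends to zero. If a common scale is learned instead, with prior variances decaying as $l^{-q}$ and $q>a$, the same holds with exponent $aq/(q-a)$. The threshold is zero if each component has its own hyperparameters, or if the tail energy is only bounded above.

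## 1. Introduction

Let $(Y_i,X_{1i},\ldots,X_{pi})$, $i=1,\ldots,n$, be independent observations from the additive model
$$Y=f^0(X)+\epsilon,\qquad f^0(X)=\sum_{j\in\gamma^0}f_j^0(X_j),\tag{1.1}$$
where $\epsilon\sim N(0,\sigma_0^2)$ is independent of the predictors and each $f_j^0(X_j)$ is nonzero with mean zero. The set $\gamma^0$ of active predictors has $s$ elements, and $p\ge n$. The aim is to recover $\gamma^0$.

Frequentist procedures for this problem are studied in [5, 9, 16]. In particular, the procedure of Wahl [16] tolerates any canonical correlation below one between the additive spaces of disjoint groups of predictors. Such dependence is known as *concurvity* [2]. Posterior contraction in sparse additive models is treated in [1, 17].

Shang and Li [13] proved that the posterior probability of $\gamma^0$ tends to one under a Gaussian series prior with truncation level $m$ and scale $c$. Their conditions make both hyperparameters much larger than the data would choose. They also propose hyperpriors for $m$ and $c$, which raises the question whether consistency survives when the hyperparameters are actually learned. The closest positive result is due to Jiang and Tokdar [6]. It concerns a non-additive Gaussian process prior with a learned length scale, and assumes independent Gaussian predictors and a truth of limited smoothness.

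With dependent predictors, the smoothing bias of one term can be absorbed by another. This mechanism goes back to Rice [10], and appears for Bayesian estimates of functionals in [3, 4, 8, 11]. We know of no earlier work that determines how much dependence a hierarchical selection procedure can withstand.

In this paper we find that amount exactly. The true model and the size cap are fixed, the Fourier tail energy is asymptotic to a multiple of $m^{-a}$, and the design and dimension satisfy the conditions of Section 3. The critical concurvity is
$$\rho_*(\kappa)=\Big\{1-\Big(\frac{s}{s+1}\Big)^{\kappa}\Big\}^{1/2}.\tag{1.2}$$
Here $\kappa=a$ when a common truncation level is learned. When a common scale is learned and the prior variances decay as $l^{-q}$, $q>a$, we have $\kappa=aq/(q-a)$. Below $\rho_*$ the undersmoothing conditions of [13] can be dropped. Above it they cannot, even for signals of fixed size.

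The formula has a short explanation. The marginal likelihood balances a squared bias of order $nu^{-a}$ against a complexity charge proportional to $su$, where $u$ is the effective dimension of a component; see [14] for the white noise model. An inactive predictor raises the charge by the factor $(s+1)/s$, but it can remove a fraction $\rho^2$ of the squared bias. The two effects have the same order, so constants decide the outcome.

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2. A Hierarchical Size-Control Model

Let $\mathcal H_j$ be the space of square-integrable mean-zero functions of $X_j$, with orthonormal basis $\{\varphi_{jl}\}_{l\ge1}$. For $\gamma\subset\{1,\ldots,p\}$ put $\mathcal H_\gamma=\sum_{j\in\gamma}\mathcal H_j$. We write $\|\cdot\|$ for the $L^2$ norm under the law of the predictors, and $|\cdot|$ for Euclidean norm or cardinality. Put $f_\beta=\sum_{j,l}\beta_{jl}\varphi_{jl}$, and let $f^0=f_{\beta^0}$. Our examples have uniform marginals and use the basis $\varphi_{2k-1}(z)=\sqrt2\cos(2\pi kz)$, $\varphi_{2k}(z)=\sqrt2\sin(2\pi kz)$.

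We use the prior of [13]. A model $\gamma$ has weight $\pi_\gamma>0$ if $|\gamma|\le t$, and weight zero otherwise. Fix $q>1$ and $\nu>0$. Given $\gamma$ and hyperparameters $h=(m_j,c_j)_{j\in\gamma}$, let $1/\sigma^2\sim\chi^2_\nu$ and, independently given $\sigma^2$,
$$\beta_{jl}\sim N(0,c_j\sigma^2l^{-q}),\qquad j\in\gamma,\ l\le m_j.$$
All other coefficients vanish. Let $Z$ be the corresponding matrix of basis functions evaluated at the data. Put $\Sigma=\mathrm{diag}(c_jl^{-q})$ and $H=Z(Z^TZ+\Sigma^{-1})^{-1}Z^T$. Up to a constant factor, the marginal likelihood is
$$L(\gamma,h)=\det(I+\Sigma^{1/2}Z^TZ\Sigma^{1/2})^{-1/2}\{1+\mathbf Y^T(I-H)\mathbf Y\}^{-(n+\nu)/2}.$$
Under a hyperprior $\Lambda$, the posterior given the data $\mathbf D_n$ is
$$p(\gamma|\mathbf D_n)\propto\pi_\gamma\int L(\gamma,h)\,\Lambda(dh).\tag{2.1}$$

Except in Proposition 3.4(i), the hyperparameters are shared: $m_j=m$ and $c_j=c$. The generalized Zellner–Siow (GZS) and generalized hyper-$g$ (GHG) priors of [13] have densities
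$$g(c)\propto c^{-b-1}e^{-p^\mu/c}\qquad\text{and}\qquad g(c)\propto c^{p^\mu}(1+c)^{-p^\mu-1-b},$$
respectively, with fixed $b>0$ and $\mu\ge0$. For $\mu=0$ they do not depend on $n$ or $p$.

## 3. Main Results

Define the tail energy $T(z)=\sum_{j\in\gamma^0}\sum_{l>z}|\beta_{jl}^0|^2$.

**Assumption C.1.** The set $\gamma^0\ne\emptyset$, the function $f^0$, the variance $\sigma_0^2$, and the joint law and bases of the active predictors do not depend on $n$. For some $a>1$ and $C_\beta>0$, $T(m)\sim C_\beta m^{-a}$ as $m\to\infty$.

**Assumption C.2.** The basis functions are uniformly bounded, and there is a constant $c_0\ge1$ such that:

1. $c_0^{-1}|\beta|^2\le\|f_\beta\|^2\le c_0|\beta|^2$ whenever $\beta$ involves at most $2t$ predictors;
2. $\sum_{l,l'}\{E\varphi_{jl}(X_j)\varphi_{j'l'}(X_{j'})\}^2\le c_0$ for all $j\ne j'$.

**Assumption C.3.** The cap $t>s$ is fixed, and $p\ge n$. All truncation levels are at most $M=M_n$, where $M^2\log p=o(n)$. Uniformly over $|\gamma|\le t$, $\log(\pi_\gamma/\pi_{\gamma^0})=O(\log p)$.

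Assumption C.1 says that the tail bound (3.1) of [13] is asymptotically exact. Assumption C.2(2) holds if the bivariate densities are uniformly bounded above and the marginal densities are uniformly bounded below. The restriction on $M$ is that of [13, Proposition 3.1]. The weights may be flat or of the form $p^{-C|\gamma|}$.

We say that the design has *concurvity at most* $\rho\in[0,1)$ if, for every set $D$ of $d\le t-s$ inactive predictors,
$$\|f-w\|^2\ge x_d\|f\|^2\quad\text{for all }f\in\mathcal H_{\gamma^0},\ w\in\mathcal H_D,\qquad x_d=\Big(1+\frac{d\rho^2}{1-\rho^2}\Big)^{-1}.\tag{3.1}$$
For $d=1$ this says that $f$ and $w$ have correlation at most $\rho$. For $d>1$ it is weaker than that requirement.

### 3.1. Learned Truncation Level

**Scheme T.** Assume $\log p/\log n\to\infty$. The scale $c$ has the GZS or GHG prior with $\mu>0$. Independently, $m$ is uniform on $\{1,\ldots,M\}$, where $M/(n/\log p)^{1/(a+1)}\to\infty$.

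This is the hierarchy of [13, Section 4] with a fixed cap and a wide window for $m$. An admissible $M$ exists whenever $\log p=o(n)$. For example, $M\sim(n/\log p)^{1/2}/\log(n/\log p)$ works for every $a>1$.

**Theorem 3.1.** *Consider Scheme T under Assumption C.3, and let $\rho_*=\rho_*(a)$.*

*(i) Suppose Assumptions C.1 and C.2 hold and the concurvity is at most a constant $\rho<\rho_*$. Then $p(\gamma^0|\mathbf D_n)\to1$ in probability.*

*(ii) Let $s\ge1$, $a>1$ and $\rho\in(\rho_*,1)$. There are a function $f^0$ and a sequence of uniformly distributed predictors $X_1,X_2,\ldots$, neither depending on $n$, that satisfy Assumptions C.1 and C.2, have concurvity at most $\rho$, and give*
$$\sum_{\gamma\supsetneq\gamma^0}p(\gamma|\mathbf D_n)\to1\quad\text{in probability.}$$

When $\log c\asymp\log p$, Assumption A.3(1) of [13] requires the lower end of the window to be much larger than $(n/\log p)^{1/(a+1)}$. Theorem 3.1 identifies the concurvity up to which this requirement can be removed. For $a=2$, the threshold is $3/5$ when $s=4$ and $5/13$ when $s=12$. A multiplicity penalty $p^{-C|\gamma|}$ does not change it.

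Since $\rho_*^2\le a/(s+1)$, weak dependence is enough to cause failure in larger models. The next result shows this under the stationary mixing condition of [13, Proposition 3.1].

**Proposition 3.2.** *Let $0<\rho<1/3$ and let $X_1$ be uniform on $[0,1]$. Let $X_{j+1}=2X_j\bmod1$ with probability $\rho$, and otherwise let $X_{j+1}$ be a fresh uniform variable. This Markov chain is stationary, and its maximal correlation at lag $k$ is $\rho^k$, with $\sum_{k\ge1}\rho^k<1/2$. For every $a>1$ and $s\ge2a/\rho^2$ there is an $f^0$ satisfying Assumption C.1 such that, under Scheme T and Assumption C.3, $p(\gamma^0|\mathbf D_n)\to0$ in probability.*

### 3.2. Learned Slab Scale

**Scheme S.** Assume $q>a$ and $\log p=o(n^{1/(a+1)})$. The truncation level is $m=M$, where $M/n^{1/(a+1)}\to\infty$. The scale has a proper prior $g$, which may depend on $n$.

The scale favored by the likelihood has order $c_n^*=n^{q/(a+1)-1}$. We call $g$ *thick* if
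$$\log\int_{y_1c_n^*}^{y_2c_n^*}g(c)\,dc=o(n^{1/(a+1)})\qquad\text{for all }0<y_1<y_2.$$
The GZS and GHG densities satisfy $\log g(c)\ge-p^\mu/c-O(\log p+|\log c|)$. Both are therefore thick when $p^\mu=o(n^{(q-a)/(a+1)})$, and in particular when $\mu=0$.

**Theorem 3.3.** *Consider Scheme S under Assumption C.3.*

*(i) If $g$ is thick, both conclusions of Theorem 3.1 hold with $\rho_*=\rho_*(aq/(q-a))$.*

*(ii) Suppose $g$ is the GZS prior and $p^\mu/n^{(q-a)/(a+1)}\to\infty$. Under Assumptions C.1 and C.2, $p(\gamma^0|\mathbf D_n)\to1$ in probability, with no further condition on the concurvity.*

Thus $n^{(q-a)/(a+1)}$ is the order that $p^\mu$ must exceed for the GZS prior to protect against concurvity.

Theorem 3.5 of [13] concerns $p_g(\gamma|\mathbf D_n)=\int p(\gamma|c,\mathbf D_n)g(c)\,dc$. This averages over the prior of $c$, whereas (2.1) averages over its posterior, and the two can have opposite limits. Let $g$ give weight $1-1/n$ to the uniform law on $[M^q,2M^q]$ and weight $1/n$ to the GHG prior with $\mu=0$. Take flat model weights and the inconsistent example of Theorem 3.3(i). The assumptions of [13, Theorem 3.5] hold with $m_1=m_2=M$, $h_m=\log(m+1)$, $\underline\phi_n=M^q$ and $\bar\phi_n=2M^q$, so that theorem gives $p_g(\gamma^0|\mathbf D_n)\to1$. But $g$ is thick, so $p(\gamma^0|\mathbf D_n)\to0$.

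### 3.3. Two Situations with Threshold Zero

The positive threshold relies on shared hyperparameters and on a regular tail. Neither condition can simply be omitted.

**Proposition 3.4.** *Consider Scheme T, or Scheme S with thick $g$, under Assumption C.3. Let $s\ge1$ and $\rho\in(0,1)$ be arbitrary. In each case below there are an $f^0$ and a sequence of predictors, not depending on $n$, that satisfy Assumption C.2, have concurvity at most $\rho$, and have the stated property.*

*(i) Let the pairs $(m_j,c_j)$ be independent draws from the hyperprior. Then Assumption C.1 holds and $p(\gamma^0|\mathbf D_n)\to0$ in probability.*

*(ii) Let the hyperparameters be shared. Then $T(m)=O(m^{-a})$ and $p(\gamma^0|\mathbf D_n)\to0$ in probability along a subsequence.*

Part (ii) uses coefficients separated by long gaps. Such sequences are known to mislead empirical Bayes credible sets [15].

## 4. Conclusions

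When smoothness is learned from the data, a correlated inactive predictor can improve the marginal likelihood by fitting the bias of the active components. A shared hyperparameter makes that predictor pay the same complexity charge as an active one. Under our assumptions, this protection extends exactly to the threshold (1.2).

The threshold is a worst-case statement, and a particular design above it may be harmless. We have not treated the boundary $\rho=\rho_*$, growing $s$ or $t$, or Scheme S with $a\ge q$.

## 5. Appendix: Proofs

Constants $C$ do not depend on $n$. Put
$$\phi(z)=\log(1+z)-\frac z{1+z}.$$
This function is increasing, and $z\phi'(z)=\{z/(1+z)\}^2\le2\phi(z)$. Hence $\phi(kz)\le k^2\phi(z)$ for $k\ge1$.

We treat both schemes together through an effective dimension $u$ and a charge $\lambda$ per dimension:

| Scheme | $u$ | $\lambda$ | $\kappa$ |
|---|---|---|---|
| T | $m$ | $\mu\log p$ | $a$ |
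| S | $(nc)^{1/q}$ | $\int_0^\infty\phi(z^{-q})\,dz$ | $aq/(q-a)$ |

Let $u_n=(n/\lambda)^{1/(a+1)}$ and $N=\lambda u_n=nu_n^{-a}$. In both schemes,
$$u_n\to\infty,\qquad u_n=o(M),\qquad\log p=o(N),\qquad N=o(n).$$
Fix a sequence $\xi_n=o(n)$ with $M\log p+N=o(\xi_n)$.

Put $v_{jl}=nc_jl^{-q}$ for $l\le m_j$, and $v_{jl}=0$ otherwise. Define
$$J=\min_\beta\{n\|f^0-f_\beta\|^2+\beta^T\Sigma^{-1}\beta\},\qquad\Omega=\sum_{j\in\gamma}\sum_l\phi(v_{jl}),\qquad V=\sigma_0^{-2}J+\Omega,$$
where $\beta$ ranges over the coefficients allowed by $(\gamma,h)$. The deterministic criterion $V$ approximates
$$\hat V=-2\log L(\gamma,h)-(n+\nu)\log(1+|\boldsymbol\epsilon|^2).$$

**Lemma 1.** *Suppose Assumptions C.2 and C.3 hold, and $f^0$ is fixed with $T(m)=O(m^{-a})$. Uniformly over $(\gamma,h)$ with $J\le\xi_n$,*
$$\hat V=V+o_P(V+N).$$
*With probability tending to one, $\hat V\ge\xi_n/(2\sigma_0^2)$ for all $(\gamma,h)$ with $J>\xi_n$. The hyperparameters need not be shared.*

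*Proof.* **Step 1: the design.** Consider the first $M$ basis functions of each predictor. By Hoeffding's inequality, the entries of their empirical and population Gram matrices differ uniformly by $O_P(\sqrt{\log p/n})$. On sets of at most $2t$ predictors, the Frobenius distance is therefore uniformly $o_P(1)$. We may thus assume that every $\hat G=Z^TZ/n$ has spectrum in $[1/(2c_0),2c_0]$ and satisfies $\|\hat G-I\|_F\le C$.

Let $\mathbf f$ be the vector of values of $f^0$ at the data, and put
$$\hat J=\mathbf f^T(I-H)\mathbf f=\min_\beta\{|\mathbf f-Z\beta|^2+\beta^T\Sigma^{-1}\beta\}.$$
The part of $f^0$ beyond level $M$ has squared norm $O(M^{-a})=o(N/n)$. By Markov's inequality, its sum of squares at the data is $o_P(N)$. The Gram comparison applies to the rest of $f^0-f_\beta$. Hence $\hat J=J+o_P(J+N)$ uniformly.

**Step 2: the determinant.** For $\tau\in[0,1]$, let
$$G_\tau=I+\tau(\hat G-I),\qquad A_\tau=n\Sigma^{1/2}G_\tau\Sigma^{1/2},\qquad\psi(\tau)=\mathrm{tr}\,\phi(A_\tau).$$
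Then $\psi(0)=\Omega$, $\psi(1)=\log\det(I+A_1)-\mathrm{tr}H$, and $\psi(\tau)\le4c_0^2\Omega$. Moreover,
$$\psi'(\tau)=\mathrm{tr}\{(\hat G-I)F_\tau\},\qquad F_\tau=n\Sigma^{1/2}\phi'(A_\tau)\Sigma^{1/2}.$$
The matrix $G_\tau^{1/2}F_\tau G_\tau^{1/2}$ has the eigenvalues of $A_\tau\phi'(A_\tau)$. These lie in $[0,1]$ and sum to at most $2\psi(\tau)$. Thus $\|F_\tau\|_F\le C\sqrt\Omega$, and
$$|\psi(1)-\Omega|\le C\|\hat G-I\|_F\sqrt\Omega=o(\Omega+N).\tag{5.1}$$

We also have
$$\mathrm{tr}H\le tM,\qquad\mathrm{tr}H\le2c_0\sum_{j,l}\min(1,v_{jl})\le C(\Omega+1).\tag{5.2}$$
For the last inequality, suppose $k$ indices in block $j$ have $v_{jl}\ge1$. That block contributes at least $k\phi(1)$ to $\Omega$. Since $q>1$, it contributes at most $C(k+1)$ to the sum.

**Step 3: the noise.** Put
$$\Delta=\mathbf Y^T(I-H)\mathbf Y-|\boldsymbol\epsilon|^2=\hat J+2\boldsymbol\epsilon^T(I-H)\mathbf f-\boldsymbol\epsilon^TH\boldsymbol\epsilon.$$
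Condition on the design. Since $0\preceq H\preceq I$, the middle term is Gaussian with variance at most $4\sigma_0^2\hat J$. By [7, Lemma 1], with probability at least $1-2e^{-z}$,
$$|\sigma_0^{-2}\boldsymbol\epsilon^TH\boldsymbol\epsilon-\mathrm{tr}H|\le2\sqrt{z\,\mathrm{tr}H}+2z.$$

To make these bounds uniform, differentiate both the definition of $H$ and the identity $I-H=(I+Z\Sigma Z^T)^{-1}$. This gives
$$\|\partial H/\partial\log c_j\|_{\mathrm{op}}\le C\min(1,\,nc_j,\,n^q/c_j).$$
As $(\gamma,h)$ varies, the matrices $H$ therefore have an $n^{-2}$-net in operator norm of size at most $p^C$, depending only on the design. Passing to the net changes $\Delta$, $\hat J$ and $\mathrm{tr}H$ by $o_P(1)$. A union bound with $z=C\log p$, for large $C$, yields
$$\Delta=J-\sigma_0^2\,\mathrm{tr}H+o_P(J+\mathrm{tr}H+N).\tag{5.3}$$

**Step 4: combining the terms.** We have
$$\hat V=\psi(1)+\mathrm{tr}H+(n+\nu)\log\Big(1+\frac{\Delta}{1+|\boldsymbol\epsilon|^2}\Big).$$
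If $J\le\xi_n$, then $\Delta=o_P(n)$, so the last term is $\sigma_0^{-2}\Delta\{1+o_P(1)\}$. The first claim follows from (5.1)–(5.3). If $J>\xi_n$, then $\Delta\ge\{1-o_P(1)\}\xi_n$. The last term increases with $\Delta$ and the first two are nonnegative, which gives the second claim. ∎

Define
$$\mathcal E(\gamma)=-\frac2N\log\int e^{-\hat V/2}\,d\Lambda,$$
so that $p(\gamma|\mathbf D_n)\propto\pi_\gamma e^{-N\mathcal E(\gamma)/2}$. The number of models and the ratios of their weights are $e^{o(N)}$. Any fixed gap between values of $\mathcal E$ therefore decides the comparison.

In Scheme T, write $\Gamma_k$ for independent gamma variables of shape $k$. Then $c=p^\mu/\Gamma_b$ under GZS, and $c=\Gamma_{p^\mu+1}/\Gamma_b$ under GHG. For large $n$, the set $\{c<p^\mu/n^3\}$ has prior mass at most $e^{-n^2}$. Since $L\le1$, we have $\hat V\ge-O_P(n\log n)$ uniformly, so this set is negligible and we discard it. For the remaining $c$:

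- $\phi(v_{jl})\ge\{1-o(1)\}\lambda$ for $l\le m$, with asymptotic equality if $c\le np^\mu$, an event whose prior probability tends to one;
- $\beta^T\Sigma^{-1}\beta=o(1)$ whenever $|\beta|$ is bounded.

Upper bounds on $\mathcal E$ in Scheme T use only $c\le np^\mu$. In Scheme T, and in Scheme S with thick $g$, we have
$$\Lambda\{y_1\le u/u_n\le y_2\}\ge e^{-o(N)}\qquad(0<y_1<y_2).\tag{5.4}$$

**Lemma 2.** *Suppose Assumptions C.1–C.3, (3.1) and (5.4) hold. There is a constant $A>0$ such that, with*
$$\Psi(x,k)=\min_{y>0}\{Ax^{a/\kappa}y^{-a}+ky\}=\Psi(1,1)\,(x^{1/\kappa}k)^{a/(a+1)},$$
*the following hold uniformly in $\gamma$:*

*(i) $\mathcal E(\gamma^0)=\Psi(1,s)+o_P(1)$;*

*(ii) $\mathcal E(\gamma)\ge\Psi(x_d,s+d)-o_P(1)$ if $\gamma\supset\gamma^0$ and $|\gamma|=s+d$;*

*(iii) $\mathcal E(\gamma)\to\infty$ in probability if $\gamma\not\supset\gamma^0$.*

*Proof.* For $x\in(0,1]$, minimizing over the coefficients allowed by $(\gamma^0,h)$, define
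$$B(x,h)=\min_\beta\{xn|\beta^0-\beta|^2+\beta^T\Sigma^{-1}\beta\}=n\sum_{j\in\gamma^0}\sum_l\frac{x|\beta_{jl}^0|^2}{1+xv_{jl}}.$$
We claim that, for $u=yu_n$ with $y$ in a compact subset of $(0,\infty)$,
$$\Omega=N\{|\gamma|y+o(1)\},\qquad\sigma_0^{-2}B(x,h)=N\{Ax^{a/\kappa}y^{-a}+o(1)\}.\tag{5.5}$$

In Scheme T this follows from the two facts listed above, with $A=C_\beta/\sigma_0^2$. For $c>np^\mu$ the first relation remains valid as a lower bound.

In Scheme S the first relation is a Riemann sum approximation. For the second, put $\chi_x(z)=z^q/(z^q+x)$. Up to an error of at most $nT(M)=o(N)$,
$$B(x,h)=nx\sum_{j,l}|\beta_{jl}^0|^2\chi_x(l/u)=nx\int_0^\infty T(uz)\chi_x'(z)\,dz.$$
We have $T(z)\le Cz^{-a}$ for all $z>0$, and $z^{-a}\chi_x'(z)$ is integrable because $a<q$. Dominated convergence and the identity $\chi_x(z)=\chi_1(zx^{-1/q})$ give (5.5), with $A=\sigma_0^{-2}C_\beta\int z^{-a}\chi_1'(z)\,dz$.

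In either scheme, the terms of $B$ with $l\le l_0$ contribute $o(N)$ for each fixed $l_0$.

We next account for dependence among the active predictors. Their Gram operator is $I+R$, where $R$ is a fixed Hilbert–Schmidt operator. Given $\delta\in(0,1/(2c_0))$, choose $l_0$ so that $R$ restricted to the coordinates $l>l_0$ has norm at most $\delta$. Split a coefficient vector $e$ into its parts $e'$ and $e''$ with $l\le l_0$ and $l>l_0$. Expanding the quadratic form gives
$$(1-2\delta)|e''|^2\le\|f_e\|^2\le(1+2\delta)|e''|^2+2c_0|e'|^2.\tag{5.6}$$

Let $\gamma\supset\gamma^0$ have size $s+d$, with $d\ge0$. Drop the penalty on the inactive coefficients, apply (3.1), and then apply (5.6). In the range of (5.5), this gives
$$J\ge(1-2\delta)B(x_d,h)-o(N).$$
Since $J$ decreases and $\Omega$ increases with $u$, the ratio $V/N$ eventually exceeds any given constant when $y$ lies outside a sufficiently large compact set. Letting $\delta\to0$, we obtain
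$$\inf_hV\ge N\{\Psi(x_d,s+d)-o(1)\}.$$
Lemma 1 now gives (ii) and the lower bound in (i).

For the upper bound in (i), insert the minimizer of $B(1,h)$ into $J$. By (5.6), $J\le(1+2\delta)B(1,h)+o(N)$. Integrate over a small interval around the minimizing $y$, using (5.4), (5.5) and Lemma 1.

If $\gamma\not\supset\gamma^0$, then $J\ge n\min_{j\in\gamma^0}\|f_j^0\|^2/c_0>\xi_n$ for large $n$. Part (iii) follows from Lemma 1. ∎

The last lemma constructs the inactive predictors. It turns each prescribed residual into a low-frequency function of a proxy.

**Lemma 3.** *Let $\gamma^0=\{1,\ldots,s\}$, with $X_1,\ldots,X_s$ independent and uniform. Let $r_1,r_2,\ldots\in\mathcal H_{\gamma^0}$ satisfy $\sup|r_i|\le C_1\|r_i\|$. Let $0<\rho<1$ and $x>1-\rho^2$. There are uniformly distributed predictors $X_{s+1},X_{s+2},\ldots$ and an integer $m_0$ such that Assumption C.2 holds, the concurvity is at most $\rho$, and for each $i$ some $w_i\in\mathrm{span}\{\varphi_l(X_{s+i}):l\le m_0\}$ satisfies*
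$$\|w_i\|\le\|r_i\|,\qquad\|r_i-w_i\|^2\le x\|r_i\|^2.$$

*Proof.* Fix a large integer $K$. For each $i$, partition $[0,1]^s$ into $K$ cells of equal measure, ordered by the value of $r_i$, with ties split arbitrarily. Generate the new predictors independently given $X_1,\ldots,X_s$. If the active vector lies in the $k$th cell for $r_i$, draw $X_{s+i}$ uniformly from $[(k-1)/K,k/K)$ with probability $\rho$, and uniformly from $[0,1]$ otherwise.

The marginals are uniform and all bivariate densities are at most $K^2$. Bessel's inequality gives Assumption C.2(2).

Let $D$ consist of $d$ inactive predictors, and let $f\in\mathcal H_{\gamma^0}$. For $\omega_j\in\mathcal H_j$, $j\in D$, put $\bar\omega_j=E(\omega_j|X_1,\ldots,X_s)$. By construction, $\|\bar\omega_j\|\le\rho\|\omega_j\|$. With $\bar\omega=\sum_j\bar\omega_j$, conditional independence gives
$$\Big\|f-\sum_j\omega_j\Big\|^2=\|f-\bar\omega\|^2+\sum_j(\|\omega_j\|^2-\|\bar\omega_j\|^2)\ge\|f-\bar\omega\|^2+\frac{1-\rho^2}{d\rho^2}\|\bar\omega\|^2\ge x_d\|f\|^2.$$
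This is (3.1). The same identity bounds the left side below by $(1-\rho^2)\sum_j\|\omega_j\|^2$. Together, these bounds give the lower inequality in Assumption C.2(1). The upper inequality holds with constant $2t$.

Let $\tilde r_i$ be the step function on $[0,1]$ whose $k$th value is the average of $r_i$ on the $k$th cell. Then $E(r_i|X_{s+i})=\rho\tilde r_i(X_{s+i})$. The oscillations of $r_i$ on the cells sum to at most $2C_1\|r_i\|$, so
$$\|\tilde r_i\|^2\ge(1-4C_1^2/K)\|r_i\|^2.$$
The function $\tilde r_i$ is monotone, has mean zero, and is bounded by $C_1\|r_i\|$. Its $l$th Fourier coefficient is therefore at most $C\|r_i\|/l$ in absolute value.

Let $w_i$ be the projection of $\rho\tilde r_i(X_{s+i})$ on the first $m_0$ basis functions. Then
$$\|r_i-w_i\|^2=\|r_i\|^2-\|w_i\|^2,\qquad\|w_i\|^2\ge\rho^2(1-C/K-C/m_0)\|r_i\|^2,$$
where $C$ depends only on $C_1$. Taking $K$ and $m_0$ large completes the proof. ∎

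### Proof of Theorems 3.1 and 3.3(i)

**Consistency.** The condition $\rho<\rho_*$ is equivalent to $(1+1/s)^\kappa-1>\rho^2/(1-\rho^2)$. Since $\kappa>1$, convexity gives, for every $d\ge1$,
$$(1+d/s)^\kappa\ge1+d\{(1+1/s)^\kappa-1\}>1/x_d.$$
Thus $\Psi(x_d,s+d)>\Psi(1,s)$ for $1\le d\le t-s$. Lemma 2 gives $p(\gamma^0|\mathbf D_n)\to1$.

**Inconsistency.** Choose $x$ with $1-\rho^2<x<\{s/(s+1)\}^\kappa$. By Rudin's theorem [12], there are signs $\varepsilon_k=\pm1$ such that
$$\sup_z\Big|\sum_{k=1}^K\varepsilon_k\cos(2\pi kz)\Big|\le5\sqrt K\qquad\text{for all }K.$$
Let the active predictors be independent and uniform, and put
$$f_j^0=\sum_{k\ge1}\varepsilon_kk^{-(a+1)/2}\varphi_{2k-1},\qquad j=1,\ldots,s.$$
Assumption C.1 holds.

Let $\chi(z)=1\{z>1\}$ in Scheme T, and $\chi=\chi_x$ in Scheme S. Define
$$r_i=\sum_{j\le s}\sum_l\beta_{jl}^0\,\chi(l/i)\,\varphi_l(X_j),\qquad i\ge1.$$
Then $\|r_i\|\ge i^{-a/2}/C$. With $\alpha_k=k^{-(a+1)/2}\chi((2k-1)/i)$, summation by parts gives
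$$\sup|r_i|\le C\sum_k\sqrt k\,|\alpha_k-\alpha_{k+1}|\le Ci^{-a/2}.$$
To check the last bound in Scheme T, note that $\alpha_k$ jumps once, near $k=i/2$, and then decreases. In Scheme S, use $|\alpha_k-\alpha_{k+1}|\le Ck^{-(a+3)/2}\min\{1,(k/i)^q\}$. Lemma 3 now supplies the inactive predictors. Nothing in this construction depends on $n$.

Let $y$ attain the minimum in $\Psi(x,s+1)$. Put $i=\lceil yu_n\rceil$ and $\gamma=\gamma^0\cup\{s+i\}$. This model is available because $s+i\le p$ for large $n$.

At $u=i$, use the coefficients $\beta_{jl}^0\{1-\chi(l/i)\}$, $l\le m$, for the active predictors, and use $w_i$ for the proxy. The residual is $r_i-w_i$, up to a term of squared norm at most $T(M)$. The penalty on $w_i$ is at most $m_0^q\|r_i\|^2/c=o(N)$. The chosen active coefficients attain $B(x,h)$ up to $o(N)$. Hence
$$J\le B(x,h)+o(N).\tag{5.7}$$
Increasing $u$ cannot increase $J$. Integrate over $u\in[i,(1+\delta)i]$, use (5.4), (5.5) and Lemma 1, and let $\delta\to0$. This gives
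$$\mathcal E(\gamma)\le\Psi(x,s+1)+o_P(1).$$
By the choice of $x$, $\Psi(x,s+1)<\Psi(1,s)$. Parts (i) and (iii) of Lemma 2 show that the posterior concentrates on strict supersets of $\gamma^0$. ∎

### Proof of Proposition 3.2

The doubling map preserves the uniform law. For mean-zero $w$,
$$E\{w(X_{j+k})|X_j\}=\rho^kw(2^kX_j\bmod1).\tag{5.8}$$
This proves the claims about the chain. The Gram operator has spectrum between $1-2\rho/(1-\rho)$ and $1+2\rho/(1-\rho)$, so Assumption C.2(1) holds.

Assumption C.2(2) fails, but Lemma 1 uses it only in (5.1). Here $\|\hat G-I\|_F\le C\sqrt m$, and $m=o(\Omega)$ for $c\ge p^\mu/n^3$. Thus (5.1), and with it Lemma 1, remains valid for all retained $c$.

Take $f_j^0=\varphi_1$ for $j<s$, and
$$f_s^0(z)=\sum_{k\ge1}k^{-(a+1)/2}\sqrt2\cos(4\pi kz).$$
Assumption C.1 holds. The part $r$ of $f_s^0$ beyond level $m$ consists of the terms with $4k-1>m$. By (5.8), it is orthogonal to $\varphi_l(X_j)$ for all $l\le m$ and $j\le s$. Hence $J\ge nT(m)$ in the true model. As in Lemma 2, $\mathcal E(\gamma^0)\ge\Psi(1,s)-o_P(1)$.

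The model $\gamma=\gamma^0\cup\{s+1\}$ contains
$$w=\rho\sum_{k:\,2k-1\le m<4k-1}k^{-(a+1)/2}\sqrt2\cos(2\pi kX_{s+1}).$$
By (5.8), as $m\to\infty$,
$$\|r-w\|^2=T(m)-\|w\|^2=\{x+o(1)\}T(m),\qquad x=1-\rho^2(1-2^{-a}).$$
Using (5.4), (5.5) and Lemma 1, we get $\mathcal E(\gamma)\le\Psi(x,s+1)+o_P(1)$. Finally, $s\ge2a/\rho^2$ implies
$$x<1-\rho^2/2\le1-a/s<\{s/(s+1)\}^a.$$
Therefore $\Psi(x,s+1)<\Psi(1,s)$. ∎

### Proof of Theorem 3.3(ii)

The deterministic bounds in the proof of Lemma 2 do not use (5.4). Fix a large constant $K$. We divide the posterior mass outside $\gamma^0$ into three parts.

**Step 1: $\gamma\not\supset\gamma^0$.** By Lemma 1, $\hat V\ge\xi_n/(2\sigma_0^2)$ with probability tending to one. The interval $c\in[p^\mu,2p^\mu]$ has constant prior mass. On it $u\ge u_n$, so the true model has $V=O(N+M\log p)=o(\xi_n)$. This part is negligible.

**Step 2: $\gamma\supsetneq\gamma^0$ and $u\ge Ku_n$.** Both $\gamma$ and $\gamma^0$ have $J\le CK^{-a}N$, with $C$ independent of $K$. The charge per predictor, $\Omega_1=\Omega/|\gamma|$, is at least $\{K-o(1)\}N$. By Lemma 1, with probability tending to one,
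$$\hat V(\gamma,h)-\hat V(\gamma^0,h)\ge\{1-o_P(1)\}\Omega_1-CK^{-a}N\ge N$$
for all such $h$. Integrating and summing over $\gamma$ shows that this part is negligible.

**Step 3: $u<Ku_n$.** Put $z_n=np^\mu/(Ku_n)^q$. By hypothesis, $z_n/N\to\infty$. Since $c=p^\mu/\Gamma_b$, this region has prior mass $P(\Gamma_b>z_n)\le e^{-3z_n/4}$ for large $n$. Throughout it, $\hat V\ge-o_P(N)$.

The event $z_n/4\le\Gamma_b\le z_n/2$ has prior mass at least $e^{-z_n/2}$ for large $n$. On that event $u\asymp u_n$, so the true model has $\hat V=O_P(N)$. The relative mass of the third part is therefore at most $\exp\{-z_n/4+O_P(N)\}$, which tends to zero in probability. ∎

### Proof of Proposition 3.4

Fix any $x\in(1-\rho^2,1)$.

**(i)** Use the construction in the proof of Theorem 3.1 with this $x$. The active predictors are independent and their components are identical. Thus $V(\gamma^0,h)$ is a sum of $s$ copies of one function, evaluated at the pairs $(m_j,c_j)$. Its infimum equals the infimum over shared hyperparameters, so $\mathcal E(\gamma^0)\ge\Psi(1,s)-o_P(1)$.

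Let $y$ attain the minimum in $\Psi(x,s)$, and put $i=\lceil yu_n\rceil$. In the model $\gamma=\gamma^0\cup\{s+i\}$, give the active predictors effective dimensions in $[i,(1+\delta)i]$. Give the proxy an effective dimension in $[\delta u_n,2\delta u_n]$. By (5.4), these hyperparameters have prior mass at least $e^{-o(N)}$.

The penalty on $w_i$ is still $o(N)$, so (5.7) holds with $B$ evaluated at $u=i$. The proxy adds at most $\{2\delta+o(1)\}N$ to $\Omega$. Letting $\delta\to0$ gives $\mathcal E(\gamma)\le\Psi(x,s)+o_P(1)$. Since $\Psi(x,s)<\Psi(1,s)$, the claim follows.

**(ii)** Apply Lemma 3 with $r_i=\varphi_i(X_1)$. Choose $Q>1$ such that $(1+Q^{-q/2})^{-1}>x$ and $\sqrt Q>\sigma_0^{-2}$. Choose $n_1<n_2<\cdots$ so sparse that the integers $l_k=\lceil Qu_{n_k}\rceil$ increase and satisfy $l_{k+1}/l_k\to\infty$. Put
$$f_1^0=\sum_kl_k^{-a/2}\varphi_{l_k},\qquad f_j^0=\varphi_1\quad(2\le j\le s).$$
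Then $T(m)=O(m^{-a})$, so Lemma 1 applies. Along $n=n_k$ we have $nl_k^{-a}\sim Q^{-a}N$.

Consider the true model. If $u\le\sqrt Q\,u_n$, then $v_{1l_k}\le Q^{-q/2}$, so $J\ge nl_k^{-a}/(1+Q^{-q/2})$. Otherwise $\Omega\ge\{\sqrt Q-o(1)\}N$. Hence
$$\mathcal E(\gamma^0)\ge\frac{\sigma_0^{-2}Q^{-a}}{1+Q^{-q/2}}-o_P(1).$$

Now take $\gamma=\gamma^0\cup\{s+l_k\}$ and $u\in[\delta u_n,2\delta u_n]$. Fit all coefficients with $l\le l_{k-1}$ exactly, and use $l_k^{-a/2}w_{l_k}$ for the proxy. The penalty is $o(1)$ in Scheme T. In Scheme S it is $O(nu^{-q}l_{k-1}^{q-a})=o(N)$. The frequencies beyond $l_k$ also contribute $o(N)$. By (5.4) and Lemma 1,
$$\mathcal E(\gamma)\le\sigma_0^{-2}xQ^{-a}+2(s+1)\delta+o_P(1).$$
For small $\delta$, this is below the lower bound for $\mathcal E(\gamma^0)$ by a fixed amount. ∎
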